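# Sublinear-VFL: Learning from Vertically Partitioned Data with Communication Sublinear in the Embedding Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Castiglia, Das, Wang and Patterson proved that Compressed Vertical Federated Learning (C-VFL) converges at rate $O(1/\sqrt T+\mathcal E)$, where $\mathcal E$ is the squared compression error. We show that under their Hessian assumption, dithered quantization reduces the last term to $\mathcal E/\sqrt P$, where $P$ is the total embedding size, and that this is sharp. We then give an algorithm that finds an $\epsilon$-stationary point on $N$ samples with
$$\tilde O\big(\min\{NP^{3/4}\epsilon^{-2},\ \sqrt N\,P^{7/8}\epsilon^{-2},\ P^{3/4}\epsilon^{-3}\}\big)$$
bits in total. The earlier guarantees we know of, including those with error feedback or variance reduction, are linear in $P$. Finally, for $\log^4(1/\epsilon)\le P\le\epsilon^{-7}$, we prove that every interactive protocol needs $\tilde\Omega(P^{3/4}\epsilon^{-2})$ bits. For bounded $N$, this determines the bit complexity up to logarithmic factors.

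## 1. Introduction

In Vertical Federated Learning (VFL), several parties hold different features of the same samples. Each party maps its features to an embedding, and a server model combines the embeddings into a prediction. Exchanging these embeddings is the main communication cost of training.

Castiglia et al. (2022) gave the first convergence theorem for VFL with compressed embeddings. Their bound has an error floor proportional to the squared compression error. Later work removed the floor by error feedback. However, the total communication guaranteed by all these results is proportional to the embedding size $P$: what compression saves in one message is spent on additional messages.

We show that this linear dependence can be avoided. Castiglia et al. bound the Hessian of the loss in Frobenius norm, but their proof needs only the operator norm. With the Frobenius bound, a gradient tolerates $\sqrt P$ times more squared error when that error is dithering noise. The quantizer can then be so coarse that most transmitted coordinates are zero.

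Our contributions are as follows.

1. For C-VFL with dithered quantizers and $Q$ local iterations, we reduce the compression term from order $Q^2\mathcal E$ to order $\mathcal E/\sqrt P$ (Theorem 4.2). An example attains the new term.
2. We introduce Sublinear-VFL (S-VFL), whose total communication is sublinear in $P$ (Theorem 4.3). Up to logarithms, it improves the best earlier entry of Table 1 by a factor of at least $P^{1/8}$, for all $N$ and $\epsilon$. The gain is $P^{1/4}$ when $N$ is bounded or $N\ge\epsilon^{-2}$.
3. We prove a lower bound for protocols with arbitrary messages and unlimited local computation (Theorem 4.5). It matches S-VFL for bounded $N$. The optimal dependence on $N$ remains open.

**Table 1.** Total communication to reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$. Logarithms, the number of parties and the constants in the assumptions are omitted.

| Method | Communication |
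|---|---|
| C-VFL (Castiglia et al., 2022) | $P\epsilon^{-4}$ |
| EF-VFL with top-$k$ (Valdeira et al., 2024) | $NP\epsilon^{-2}$ |
| Clapping-FU (Kong et al., 2025) | $P\epsilon^{-4}$ |
| SPIDER (Fang et al., 2018) on exact embeddings | $P\min\{\sqrt N\epsilon^{-2},\epsilon^{-3}\}$ |
| **S-VFL** | $\min\{NP^{3/4}\epsilon^{-2},\sqrt NP^{7/8}\epsilon^{-2},P^{3/4}\epsilon^{-3}\}$ |
| **Lower bound** | $P^{3/4}\epsilon^{-2}$ |

**Related Work.** The closest successor to C-VFL is EF-VFL, which has rate $O(1/T)$ for large batches. When a fraction $\alpha$ of the coordinates is sent, its step size is of order $\alpha$, which gives the entry in Table 1. AQ-SGD (Wang et al., 2022) and Clapping apply error feedback to activations in split and pipeline training. These works need only an operator-norm bound on the Hessian. Theorem 4.5 shows that linear dependence on $P$ is unavoidable under that weaker assumption. For horizontal data, Yue et al. (2023) use a trace bound on the Hessian to compress gradients. There, the compression error does not pass through a nonlinear loss.

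S-VFL combines several known tools:

- subtractive dithering (Zamir & Feder, 1996) and sparse coding of rounded vectors (Alistarh et al., 2017);
- the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011);
- control of adaptivity through added noise and mutual information (Russo & Zou, 2016);
- multilevel estimation (Giles, 2008) and nested variance reduction (Zhou et al., 2018).

Our key lemma joins a Poincaré argument, used for Stein kernels by Courtade et al. (2019), with Landau's classical interpolation inequality.

Query lower bounds of order $\epsilon^{-2}$ are known in high dimension (Carmon et al., 2020) and, up to logarithms, in fixed dimension (Ou, 2027). They do not bound the communication between parties who know their own functions completely. We build a separate instance and apply the lifting theorem of Chattopadhyay et al. (2019). Babichenko et al. (2019) used lifting in a similar way for discrete local search.

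**Outline.** Section 2 gives the setting, Section 3 the algorithms and Section 4 the theorems. Section 5 concludes, and the appendices contain the proofs.

## 2. Problem Formulation

There are $M$ parties and a server, which has index $0$. Party $m$ holds parameters $\theta_m$ and features $x_m^i$ of samples $i=1,\dots,N$. It computes embeddings $h_m(\theta_m;x_m^i)\in\mathbb R^{P_m}$. The server model is treated as the embedding $h_0=\theta_0$.

Let $\Theta=(\theta_0,\dots,\theta_M)$ and $P=\sum_mP_m\ge2$. Let $z_i(\Theta)\in\mathbb R^P$ be the concatenated embeddings of sample $i$. Its Jacobian $J_i(\Theta)$ is block diagonal, with blocks $J_{m,i}$. The objective is
$$F(\Theta)=\frac1N\sum_{i=1}^Nf_i(\Theta),\qquad f_i(\Theta)=\ell_i(z_i(\Theta)).$$
As in C-VFL, the losses $\ell_i$ include the labels and are known to everyone. We write $\nabla_m$ for the $m$-th block of a gradient, and we assume $F(\Theta^0)-\inf F\le\Delta$.

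**Assumption 1. Smoothness:** $\nabla F$ and every $\nabla_mf_i$ are $L$-Lipschitz. We write $\bar L$ for a common Lipschitz constant of the $\nabla f_i$. One may always take $\bar L=\sqrt{M+1}\,L$.

**Assumption 2. Unbiased gradients:** A mini-batch consists of independent uniform indices.

**Assumption 3. Bounded variance:** $\frac1N\sum_i\|\nabla f_i(\Theta)-\nabla F(\Theta)\|^2\le\sigma^2$ for all $\Theta$.

**Assumption 4. Bounded Hessian:** Each $\ell_i$ is $C^2$, and $\|\nabla^2\ell_i(z)\|_{\mathcal F}\le H$ for all $z\in\mathbb R^P$. We write $\Lambda\le H$ for a bound on the operator norm of these Hessians, and $\Lambda_m\le\Lambda$ for a bound on the operator norm of their $m$-th block row.

**Assumption 5. Bounded embedding gradients:** $\|J_{m,i}(\Theta)\|_{\mathcal F}\le G_m$ for all $i$ and $\Theta$. We set $G^2=\sum_mG_m^2$.

These are the assumptions of Castiglia et al., stated for single samples. We read their Assumption 4 in the way the proof of their Lemma 1 uses it. That is, their constant $H_m$ bounds the whole $m$-th block row of the Hessian, at embeddings perturbed by an arbitrary compression error. Hence we may take $H^2=\sum_mH_m^2$ and $\Lambda_m\le H_m$.

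The participants share a random seed. We count each message once. Relaying messages through the server multiplies the count by at most $M+1$.

## 3. Algorithm

**C-VFL.** In each of $R$ rounds, a mini-batch of size $B$ is drawn, and its embeddings and the server model are exchanged in compressed form. Each participant then takes $Q$ gradient steps of size $\eta$ on its own block. In these steps it uses its own exact, current embedding and the compressed blocks of the others. The total number of iterations is $T=RQ$.

**The quantizer.** For a width $w>0$, draw a fresh shared vector $\zeta$ uniformly from $[0,1)^P$ and set
$$\mathcal C_w(x)=w\big(\lfloor x/w+\zeta\rfloor-\zeta+\tfrac12\mathbf 1\big).$$
For every input $x$, the error $\mathcal C_w(x)-x$ is uniform on $[-w/2,w/2]^P$.

Only the integer vector $k=\lfloor x/w+\zeta\rfloor$ is sent. Each participant lists the signed indices in its block, repeating index $j$ exactly $|k_j|$ times. A continuation bit precedes each entry, and a stop bit ends the list. Since $\mathbb E|k_j|=|x_j|/w$, the expected number of bits is at most
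$$M+1+(3+\log_2P)\sqrt P\,\|x\|/w.\tag{1}$$

**Tracking embeddings.** By (1), small increments are cheap to send. Adding compressed increments one after another would accumulate too much noise, so Algorithm 1 adds them along a binary tree. The tree reuses noise, and the iterates could adapt to that noise. A Gaussian mask limits this effect.

Let $K=\lceil\sqrt P\rceil$ and $a=1+\lceil\log_2K\rceil$.

> **Algorithm 1: Tracking with width $w$**
>
> Set $\nu^2=a\Lambda H\sqrt P\,w^2$ and $\hat z_i^{-1}=0$. At call $r=0,1,\dots$, let $z_i^r$ be the current embeddings. For every sample $i$:
>
> 1. If $K$ divides $r$, set $\hat z_i^r=\hat z_i^{r-1}+\mathcal C_w(z_i^r-\hat z_i^{r-1})$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $r\bmod K$, and let $r'=r-2^j$. Set $\hat z_i^r=\hat z_i^{r'}+\mathcal C_w(z_i^r-z_i^{r'})$.
> 3. Output $\hat z_i^r$ and $Y_i^r=\nabla\ell_i(\hat z_i^r)+\nu Z_i^r$, with a fresh mask $Z_i^r\sim\mathcal N(0,I_P)$.

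**S-VFL.** Fix an accuracy $\epsilon$ and a period $q=2^n$. Set
$$\eta=\frac1{2\bar L},\qquad T=\Big\lceil\frac{8\bar L\Delta}{\epsilon^2}\Big\rceil,\qquad\delta=\frac\epsilon4,\qquad w_k=\frac{2^k\delta}{G\sqrt{2a\Lambda H}\,P^{1/4}},\qquad b=6(n+1).$$
Write $t_k=2^k\lfloor t/2^k\rfloor$. Given a reference vector $\hat z_i$, define
$$\hat\nabla_kf_i(\Theta)=J_i(\Theta)^\top\nabla\ell_i\big(\hat z_i+\mathcal C_{w_k}(z_i(\Theta)-\hat z_i)\big),$$
with a fresh dither at each evaluation.

> **Algorithm 2: Sublinear Vertical Federated Learning**
>
> For $t=0,\dots,T-1$, form $g^t$ as below and set $\Theta^{t+1}=\Theta^t-\eta g^t$.
>
> *Full-batch mode.* Call Algorithm 1 with width $w_0$. Set $g^t=\frac1N\sum_iJ_i(\Theta^t)^\top Y_i$.
>
> *Mini-batch and hybrid modes.*
>
> 1. In mini-batch mode, keep $\hat z_i=Y_i=0$. In hybrid mode, update them by Algorithm 1 with width $w_n$ whenever $q$ divides $t$.
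> 2. For each $k=n,n-1,\dots,0$ such that $2^k$ divides $t$, draw a fresh mini-batch $S$ of size $b4^k$ and recompute $V_k$:
> $$V_n=\frac1N\sum_iJ_i(\Theta^t)^\top Y_i+\frac1{|S|}\sum_{i\in S}\big[\hat\nabla_nf_i(\Theta^t)-J_i(\Theta^t)^\top Y_i\big],$$
> $$V_k=\frac1{|S|}\sum_{i\in S}\big[\hat\nabla_kf_i(\Theta^t)-\hat\nabla_{k+1}f_i(\Theta^{t_{k+1}})\big]\qquad(k<n).$$
> 3. Set $g^t=\sum_{k=0}^nV_k$.

Each participant computes its own block of $g^t$. Only quantized embeddings are communicated, in one exchange per iteration. The mini-batch mode stores nothing per sample.

## 4. Analysis

**Definition 4.1. Dithered error:** A random vector $U\in\mathbb R^P$ is *$c$-dithered* if $\mathbb EU=0$ and it satisfies the Poincaré inequality
$$\operatorname{Var}\varphi(U)\le c\,\mathbb E\|\nabla\varphi(U)\|^2$$
for all Lipschitz $C^1$ functions $\varphi$.

The error of $\mathcal C_w$ is $(w^2/\pi^2)$-dithered. The following lemma replaces Lemma 1 of Castiglia et al.

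**Lemma 1.** *Let $\ell$ satisfy Assumption 4. Let $\Pi$ be a coordinate projection with $\|\Pi\nabla^2\ell\|_{\rm op}\le\lambda$ everywhere. If $U$ is $c$-dithered, then for every fixed $z$,*
$$\mathbb E\big\|\Pi\big(\nabla\ell(z+U)-\nabla\ell(z)\big)\big\|^2\le3\lambda H\sqrt{c\,\mathbb E\|U\|^2}\le3\lambda H\sqrt P\,c.$$

Lipschitz continuity alone gives a bound of order $Pc$. Lemma 1 saves a factor $\sqrt P$ and needs no third derivatives.

**Theorem 4.2. Convergence of C-VFL with dithering:** *Let Assumptions 1–5 hold. Suppose that, given the past and the mini-batch, the compression error of each sample has a fixed $c$-dithered law. Let $\mathcal E_m$ be the expected squared norm of its $m$-th block, and let $\mathcal E_{-m}=\sum_{j\ne m}\mathcal E_j$. Put $\hat L=L+2\max_m\Lambda_mG_m^2$. If $\eta\le1/(8Q\hat L)$, then*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\Theta^{rQ})\|^2\le\frac{2\Delta}{\eta T}+\big(2\eta QL+6\eta^2Q^2\hat L^2\big)\frac{\sigma^2}B+6\sum_{m=0}^MG_m^2\min\Big\{\Lambda_m^2\mathcal E_{-m},\ 3\Lambda_mH\sqrt{c\,\mathcal E_{-m}}\Big\}.$$

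For $B=1$, the last term in the theorem of Castiglia et al. is $92Q^2\sum_mH_m^2G_m^2\mathcal E_{-m}$. Ours is never larger, and it grows with neither $Q$ nor $B$. Our step-size condition involves $\hat L$ and can be stricter than theirs. The choice $\eta=1/\sqrt T$ satisfies both conditions for large $T$.

**Common Compressors.** Let $\mathcal E=\sum_m\mathcal E_m$. Castiglia et al. use dithered scalar and hexagonal quantizers in their experiments. Both have $c\le2\mathcal E/P$ (Appendix B), so the compression term is at most
$$26\,H\Big(\sum_m\Lambda_mG_m^2\Big)\frac{\mathcal E}{\sqrt P}.\tag{2}$$
For the rate $O(1/\sqrt T)$, a scalar quantizer therefore needs only $w^2=O(1/\sqrt{PT})$. The earlier requirement was $w^2=O(1/(BP\sqrt T))$. Appendix B gives an example on which the error of C-VFL stays at $\Omega(\mathcal E/\sqrt P)$.

We turn to total communication. Suppose $\|z_i(\Theta^0)\|\le\rho$ for all $i$, and define
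$$X=\frac{G^2\sqrt{\Lambda H}}{\bar L}P^{3/4}+\sqrt P+M,\qquad X_0=\frac{\rho G\sqrt{\Lambda H}}\epsilon P^{3/4}.$$

**Theorem 4.3. Convergence with sublinear communication:** *Let Assumptions 1–5 hold. In each case below, Algorithm 2 satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\Theta^t)\|^2\le\epsilon^2$, with the stated expected number of bits. Here $\tilde O$ hides only absolute constants and powers of $\log(Pq)$.*

- *(a) Full-batch mode, with $q=1$: $\tilde O\big(N(TX+X_0)\big)$.*
- *(b) Mini-batch mode, if $\|z_i(\Theta)\|\le\rho$ for all $\Theta$ and $q\ge1$ is the least power of two with $q\delta\ge\sigma$: $\tilde O\big((T+q)(X_0+Mq)\big)$.*
- *(c) Hybrid mode, for any power of two $q\le T$: $\tilde O\big(\frac Nq(TX+X_0)+qT(X+P)\big)$.*

Castiglia et al. also assume bounded embeddings for their quantizers, as we do in (b).

**Remark 4.4.** Take $M$ constant, $\epsilon\le1$, and $\bar L=\Delta=\sigma=G=\Lambda=H=\rho=1$. Parts (a) and (b) give $\tilde O(NP^{3/4}\epsilon^{-2})$ and $\tilde O(P^{3/4}\epsilon^{-3})$. The remaining entry $\sqrt NP^{7/8}\epsilon^{-2}$ of Table 1 is the smallest only when $P^{1/4}\le N\le\epsilon^{-2}P^{-1/4}$. In that range it follows from (c), with $q$ equal to $\sqrt NP^{-1/8}$ rounded down to a power of two.

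For the lower bound, a *protocol* may use shared randomness, any number of rounds, arbitrary messages and unlimited local computation. At the end, each party outputs its own block of $\Theta$.

**Theorem 4.5. Lower bound for all protocols:** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\log^4(1/\epsilon)\le P\le\epsilon^{-7}$, $1\le H\le\sqrt P$ and $N\ge1$. There is a family of problems with two parties, no server parameters and one common loss, which satisfy Assumptions 1–5 with*
$$L=\bar L=\Lambda=G=\Delta=1,\qquad\sigma=0,\qquad z_i(\Theta^0)=0.$$
*Any protocol that achieves $\mathbb E\|\nabla F(\Theta)\|^2\le\epsilon^2$ on every member of the family sends, on some member, at least*
$$\frac{\sqrt H\,P^{3/4}}{\epsilon^2\log^C(1/\epsilon)}$$
*bits in expectation.*

For bounded $N$, this matches Theorem 4.3(a) in $P$, $\epsilon$ and $H$ simultaneously. The case $H=\sqrt P$ amounts to assuming only an operator-norm bound, and the complexity is then $\tilde\Theta(P\epsilon^{-2})$.

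## 5. Conclusion

Under a Frobenius bound on the Hessian, dithering lowers the error floor of C-VFL by a factor $\sqrt P$ and makes total communication sublinear in $P$. For a bounded number of samples, the optimal exponent of $P$ is $3/4$. For growing $N$, our upper bounds improve on earlier ones, but we have not shown them to be optimal. We have not evaluated S-VFL experimentally.

## A. Proofs of Theorems 4.2 and 4.3

### A.1. Additional Notation

For a random vector $V$, let $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. Let $\mathrm{len}=\sum_t\|\Theta^{t+1}-\Theta^t\|$ be the length of the trajectory. We use two standard facts.

**Poincaré constants.** The uniform law on an interval or planar convex body of diameter $d$ has Poincaré constant at most $d^2/\pi^2$ (Payne & Weinberger, 1960). A product of laws satisfies the inequality with the largest of their constants. A sum of independent vectors satisfies it with the sum of their constants. Setting coordinates to zero does not increase the constant. Applying the inequality to each coordinate gives $\mathbb E\|U\|^2\le cP$.

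**Transport.** The standard Gaussian law $\gamma$ in any dimension satisfies $W_2^2(\pi',\gamma)\le2\,\mathrm{KL}(\pi'\|\gamma)$ for every law $\pi'$ (Talagrand, 1996). The uniform law $\pi_w$ on a cube of side $w$ is the image of $\gamma$ under a coordinatewise bijection with Lipschitz constant $w/\sqrt{2\pi}$. Hence
$$W_2^2(\pi',\pi_w)\le\frac{w^2}\pi\,\mathrm{KL}(\pi'\|\pi_w).\tag{3}$$

In Algorithm 2, each quantization error is uniform given the entire past, and the schedule of quantizer calls is deterministic. The errors, masks and sample indices are therefore mutually independent.

### A.2. Supporting Lemmas

**Proof of Lemma 1.** Let $\mathcal E=\mathbb E\|U\|^2$. Applying the Poincaré inequality to each coordinate of $\nabla\ell$ gives
$$\operatorname{Var}\nabla\ell(z+sU)\le cs^2H^2.\tag{4}$$
Since $\mathbb EU=0$, for $s\in[0,1]$ we have
$$\Big|\frac d{ds}\mathbb E\ell(z+sU)\Big|=\big|\mathbb E\langle U,\nabla\ell(z+sU)-\mathbb E\nabla\ell(z+sU)\rangle\big|\le sH\sqrt{c\mathcal E}.$$
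Thus $\varphi(z)=\mathbb E\ell(z+U)-\ell(z)$ satisfies $|\varphi|\le\gamma:=\frac12H\sqrt{c\mathcal E}$ everywhere.

Let $u$ be a unit vector in the range of $\Pi$. Then $|u^\top\nabla^2\varphi\,u|\le2\lambda$, so for all $s>0$,
$$2\gamma\ge\varphi(z+su)-\varphi(z-su)\ge2s\langle u,\nabla\varphi(z)\rangle-2\lambda s^2.$$
Optimizing over $s$ and $u$ bounds the squared bias:
$$\|\Pi\nabla\varphi(z)\|^2\le4\lambda\gamma=2\lambda H\sqrt{c\mathcal E}.$$

The variance of $\Pi\nabla\ell(z+U)$ is at most $cH^2$ by (4), and at most $\lambda^2\mathcal E$ by Lipschitz continuity. It is therefore at most the geometric mean $\lambda H\sqrt{c\mathcal E}$. Adding squared bias and variance proves the first inequality. The second follows from $\mathcal E\le cP$. ∎

**Lemma 2.** *Suppose the model at call $r$ of Algorithm 1 is a function of $Y^0,\dots,Y^{r-1}$ and of randomness independent of that algorithm's errors and masks. Then:*

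1. *$\|\hat z_i^r-z_i^r\|\le a\sqrt P\,w$.*
2. *Over $R$ calls, the norms of the vectors quantized for sample $i$ sum to at most $\|z_i^0\|+aG\,\mathrm{len}+aRw$.*
3. *At the model of call $r$, $\frac1N\sum_i\mathbb E\|J_i^\top Y_i^r-\nabla f_i\|^2\le2G^2\nu^2$.*

**Proof.** An *epoch* is a group of $K$ calls starting at a multiple of $K$. Unrolling the recursion gives $\hat z^r=z^r+W^r$. Here $W^r$ is the sum of the errors from a deterministic set of at most $a$ calls in the current epoch. This proves part 1.

In step 2, the intervals $[r',r)$ of any one length are disjoint, and there are at most $a-1$ lengths. These calls contribute at most $(a-1)G\,\mathrm{len}$. Step 1 occurs at most $R/\sqrt P$ times with $r>0$. Each time, its input has norm at most $\|z_i^r-z_i^{r-1}\|+a\sqrt Pw$. This proves part 2.

For part 3, fix an epoch and number its calls from $0$. Condition on the external randomness and on all earlier epochs. Let $\mathbf U$ collect the errors of this epoch, so that $\mathbf U$ is uniform on a cube of side $w$. Stack the samples and write $\Phi(z)=(\nabla\ell_i(z_i))_i$, which is $\Lambda$-Lipschitz. Define
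$$D_r=\mathbb E\|\Phi(z^r+W^r)-\Phi(z^r)\|^2.$$

Given $\mathbf U$ and $Y^{<j}$, the output $Y^j$ has law $\mathcal N(\Phi(z^j+W^j),\nu^2I)$. The law $\mathcal N(\Phi(z^j),\nu^2I)$ depends only on $Y^{<j}$. So the conditional mutual information $I(\mathbf U;Y^j\mid Y^{<j})$ is at most the expected divergence between these two laws, which is $D_j/(2\nu^2)$. By the chain rule,
$$I(\mathbf U;Y^{<r})\le\frac1{2\nu^2}\sum_{j<r}D_j.$$

Apply (3) conditionally on $Y^{<r}$. This gives a uniform vector $\mathbf U'$, independent of $Y^{<r}$, with
$$\mathbb E\|\mathbf U-\mathbf U'\|^2\le\frac{w^2}\pi I(\mathbf U;Y^{<r}).$$
Form $W'$ from $\mathbf U'$ in the same way that $W^r$ is formed from $\mathbf U$. Then $\|W^r-W'\|^2\le a\|\mathbf U-\mathbf U'\|^2$. Each $W_i'$ is $(aw^2/\pi^2)$-dithered and independent of $z^r$. Lemma 1 and $\Lambda\le H$ now give
$$D_r\le2\,\mathbb E\|\Phi(z^r+W')-\Phi(z^r)\|^2+2\Lambda^2\,\mathbb E\|W^r-W'\|^2\le\frac6{\pi^2}N\nu^2+\frac1{\pi\sqrt P}\sum_{j<r}D_j.$$
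We have $r\le K-1\le\sqrt P$ and $6/\pi^2+1/\pi<1$. By induction, $D_r\le N\nu^2$.

Finally, the mask $Z_i^r$ is centered and independent of the model and of $W^r$. It adds at most $\nu^2\,\mathbb E\|J_i\|_{\mathcal F}^2\le G^2\nu^2$ to the squared error. This proves part 3. ∎

### A.3. Proof of Theorem 4.2

Consider a round that starts at $\Theta$. Let $\bar g$ be the exact mini-batch gradient at $\Theta$. Let $U_i^m$ be the error of sample $i$ with block $m$ set to zero, and define
$$e_m=\frac{G_m}B\sum_{i\text{ in the batch}}\|\nabla_m\ell_i(z_i(\Theta)+U_i^m)-\nabla_m\ell_i(z_i(\Theta))\|.$$
Jensen's inequality, Lipschitz continuity and Lemma 1 give
$$\mathbb Ee_m^2\le G_m^2\min\{\Lambda_m^2\mathcal E_{-m},\,3\Lambda_mH\sqrt{c\mathcal E_{-m}}\}.\tag{5}$$

Let $\theta_m^s$ and $g_m^s$ be the iterate and gradient of participant $m$ at local step $s$. Moving from $\theta_m$ to $\theta_m^s$ changes the exact mini-batch gradient of block $m$ by at most $L\|\theta_m^s-\theta_m\|$. It changes each of the two loss gradients in the definition of $e_m$ by at most $\Lambda_mG_m\|\theta_m^s-\theta_m\|$. Hence
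$$\|g_m^s-\bar g_m\|\le e_m+\hat L\|\theta_m^s-\theta_m\|.$$

Put $\gamma=\eta Q$, $\alpha=\gamma\hat L\le1/8$ and $d_m=\max_{s<Q}\|g_m^s-\bar g_m\|$. Then $d_m\le e_m+\alpha(\|\bar g_m\|+d_m)$, so $d_m\le\frac87(e_m+\alpha\|\bar g_m\|)$. The round therefore ends at $\Theta^+=\Theta-\gamma(\bar g+\xi)$, where
$$\|\xi\|^2\le\tfrac{128}{49}\Big(\sum_me_m^2+\alpha^2\|\bar g\|^2\Big).$$

We use smoothness, $\mathbb E\bar g=\nabla F(\Theta)$, the bound $|\langle\nabla F,\xi\rangle|\le\frac14\|\nabla F\|^2+\|\xi\|^2$, and $L\gamma\le1/8$:
$$\begin{aligned}\mathbb EF(\Theta^+)-F(\Theta)&\le-\tfrac34\gamma\|\nabla F\|^2+L\gamma^2\mathbb E\|\bar g\|^2+\gamma(1+L\gamma)\mathbb E\|\xi\|^2\\&\le-\tfrac34\gamma\|\nabla F\|^2+\gamma(L\gamma+3\alpha^2)\Big(\|\nabla F\|^2+\frac{\sigma^2}B\Big)+3\gamma\sum_m\mathbb Ee_m^2.\end{aligned}$$
Here $L\gamma+3\alpha^2\le1/4$. Summing over rounds, dividing by $\gamma R/2$ and inserting (5) proves the theorem. ∎

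### A.4. Proof of Theorem 4.3

The argument of $\nabla\ell_i$ in $\hat\nabla_kf_i(\Theta)$ equals $z_i(\Theta)$ plus a fresh error. The reference $\hat z_i$ thus affects only the message length, and the hypothesis of Lemma 2 holds.

By the choice of $w_k$, Lemma 1 gives
$$\mathbb E\|\hat\nabla_kf_i(\Theta)-\nabla f_i(\Theta)\|^2\le4^k\delta^2.\tag{6}$$
At width $w_k$, the bound in part 3 of Lemma 2 also equals $4^k\delta^2$.

**Estimation error.** Let $\Sigma=\sum_{t<T}\mathbb E\|g^t\|^2$, which is finite because all gradients grow at most linearly. We claim that
$$\sum_{t<T}\mathbb E\|g^t-\nabla F(\Theta^t)\|^2\le\tfrac14\Sigma+7T\delta^2.\tag{7}$$
In full-batch mode, this follows from Lemma 2 and Jensen's inequality.

For the other modes, let $m_k(\Theta)=\frac1N\sum_i\mathbb E\hat\nabla_kf_i(\Theta)$ for fixed $\Theta$. The vectors $V_n,\dots,V_0$ used at time $t$ were computed in that order, at times $t_n\le\dots\le t_0=t$. Given everything before its mini-batch was drawn, $V_n$ has mean $m_n(\Theta^{t_n})$. In the same sense, $V_k$ has mean $m_k(\Theta^{t_k})-m_{k+1}(\Theta^{t_{k+1}})$ for $k<n$.

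These means sum to $m_0(\Theta^t)$. The deviations from them are martingale differences, so their second moments add.

By (6), the second moment at level $k<n$ is at most
$$\frac3{b4^k}\Big(\bar L^2\,\mathbb E\|\Theta^{t_k}-\Theta^{t_{k+1}}\|^2+5\cdot4^k\delta^2\Big).$$
The difference $\Theta^{t_k}-\Theta^{t_{k+1}}$ consists of at most $2^k$ steps, and each step appears in it for at most $2^k$ values of $t$. Hence $\sum_t\mathbb E\|\Theta^{t_k}-\Theta^{t_{k+1}}\|^2\le4^k\eta^2\Sigma$. Summed over $t$, level $k$ contributes at most $\frac3b(\frac14\Sigma+5T\delta^2)$.

At level $n$, the expected variance of $\nabla f_i-J_i^\top Y_i$ over a uniform index $i$ is at most $4^n\delta^2$. This follows from $\sigma\le q\delta$ in mini-batch mode, and from Lemma 2 in hybrid mode. With (6), level $n$ contributes at most $4T\delta^2/b$.

Since $b=6(n+1)$, we obtain
$$\sum_t\mathbb E\|g^t-m_0(\Theta^t)\|^2\le\tfrac18\Sigma+\tfrac52T\delta^2.$$
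Also $\|m_0-\nabla F\|\le\delta$ by (6). This proves (7).

**Descent.** With $\eta=1/(2\bar L)$, smoothness gives
$$F(\Theta^{t+1})\le F(\Theta^t)-\tfrac\eta2\|\nabla F(\Theta^t)\|^2-\tfrac\eta4\|g^t\|^2+\tfrac\eta2\|g^t-\nabla F(\Theta^t)\|^2.$$
Summing and using (7),
$$\frac1T\sum_t\mathbb E\|\nabla F(\Theta^t)\|^2+\frac\Sigma{4T}\le\frac{4\bar L\Delta}T+7\delta^2\le\epsilon^2.$$
This proves convergence. It also gives $\mathbb E\,\mathrm{len}\le\eta\sqrt{T\Sigma}\le T\epsilon/\bar L$.

**Bits.** Let $\mu=(3+\log_2P)\sqrt P/w_0$. By (1), sending $x$ at width $w_k$ costs at most $M+1+2^{-k}\mu\|x\|$ bits in expectation. Moreover,
$$\mu\rho=\tilde O(X_0),\qquad\mu G\,\mathbb E\,\mathrm{len}=\tilde O(TX),\qquad\mu w_0=\tilde O(\sqrt P).$$

In (a) and (c), Algorithm 1 is called $\lceil T/q\rceil\le2T/q$ times at width $qw_0$. By part 2 of Lemma 2, its cost is $\tilde O(\frac Nq(TX+X_0))$. This proves (a).

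For the mini-batches, consider one period of $q$ iterations. Level $k$ is recomputed at most $q/2^k$ times. Each time, it sends at most $2b4^k$ vectors, at width at least $w_k$. If all these vectors have norm at most $\varrho$, the expected cost of the period is $\tilde O(Mq^2+q\mu\,\mathbb E\varrho)$.

In (b), we have $\varrho=\rho$ and at most $T/q+1$ periods, which gives the stated bound.

In (c), part 1 of Lemma 2 lets us take $\varrho$ to be $a\sqrt P\,qw_0$ plus $G$ times the path length within the period. The sum over periods is $\tilde O(qT(X+P))$. Adding the cost of Algorithm 1 proves (c). ∎

**The server block.** In Assumption 5, the identity block has $G_0=\sqrt{P_0}$, as it does for Castiglia et al. Our proofs use Frobenius norms of Jacobians only for the mask. Theorems 4.2 and 4.3(b) therefore hold with operator norms, for which $G_0=1$. Since masks are independent across samples, Theorem 4.3(a) holds with $G^2$ replaced by $\max\{\sup\|J_i\|_{\rm op}^2,\,G^2/N\}$.

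## B. Common Compressors

Assume that all blocks use the same lattice, with subtractive dithering and no clipping. The error is then independent of the input and uniform on a product of lattice cells (Zamir & Feder, 1996).

- For the scalar quantizer, $c=w^2/\pi^2$ and $\mathcal E=Pw^2/12$.
- For hexagons of circumradius $r$, $c\le4r^2/\pi^2$ and $\mathcal E=5Pr^2/24$.

In both cases $c\le2\mathcal E/P$. Since $18\sqrt2<26$, this gives (2).

**Sharpness.** Take $N=Q=1$, two parties, no server parameters, and the scalar quantizer. Party 1 has the scalar embedding $h_1=\theta$. Party 2 has embedding $y=0\in\mathbb R^{P-1}$, with compression error $U$. Put $s^2=\mathcal E_2/\sqrt P$ and
$$\ell(\theta,y)=\tfrac12\theta^2+s^2\sin(\theta/s)\,\chi(y),\qquad\chi(y)=e^{-\|y\|^2/\mathcal E_2}-\mathbb Ee^{-\|U\|^2/\mathcal E_2}.$$
We have $|\chi|\le1$, $\|\nabla\chi\|\le\mathcal E_2^{-1/2}$ and $\|\nabla^2\chi\|_{\mathcal F}\le2\sqrt P/\mathcal E_2$. So $L$, $H$ and $G$ are bounded by absolute constants.

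The variable $\|U\|^2/\mathcal E_2$ has mean $1$ and lies in $[0,3]$. By concavity, $\chi(0)\ge(1-e^{-3})/3>0.3$.

Starting from $\theta=0$, C-VFL performs the update
$$\theta\leftarrow(1-\eta)\theta-\eta s\cos(\theta/s)\chi(U).$$
Since $\mathbb E\chi(U)=0$, we have $\mathbb E\theta^2\le\eta s^2$ at all times. But $F'(0)\ge0.3s$, and $F'$ is $2$-Lipschitz. For $\eta\le0.01$, every iterate therefore satisfies
$$\mathbb EF'(\theta)^2\ge(0.3-2\sqrt\eta)^2s^2\ge0.01\,\mathcal E_2/\sqrt P\ge0.005\,\mathcal E/\sqrt P.$$

## C. Proof of Theorem 4.5

We hide a linked list that is expensive to follow, and build a function whose stationary points reveal the end of the list. We then divide that function between two parties.

The notation introduced here is local to this appendix, and all implied constants are absolute. Let $\lambda=\lceil\log_2(1/\epsilon)\rceil$, with $\epsilon$ sufficiently small. It suffices to treat $N=1$, because the sample can be repeated.

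### C.1. A Query Problem

Let $k_*=\lceil\frac12\log_2(\sqrt P/H)\rceil$. Take a complete binary tree of depth $D$, where $k_*<D\le2\lambda$. We choose $D$ in Section C.4. Leaves have level $0$, and the root has level $D$. Number the nodes $1,\dots,n$ in post-order. The successor of a right child is then its parent, and the successor of a left child is the first leaf in its sibling's subtree.

Each node $u$ has a *key* $\xi_u$ of $d_0=20\lambda$ bits. The key $\xi_1$ is fixed and public. An *address* is a pair $(u,\xi)$, and the true address of $u$ is $v_u=(u,\xi_u)$.

A table stores a *record* at every address, consisting of a flag bit and a $d_0$-bit pointer. At $v_u$, the flag is $1$ and the pointer is $\xi_{u+1}$, with $\xi_{n+1}=0$. All other records are zero.

Call the left children at level $k_*$ *expensive*. At an address of an expensive node, the pointer is stored as the XOR of $q$ *shares*, where $1\le q\le P$. At false addresses, all shares are zero. The search problem $\mathcal S$ is to output $\xi_n$, given bit queries to the table. On inputs not of this form, every answer is accepted.

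Let $S=q2^{D-k_*-1}$ be the number of shares at true addresses.

**Lemma 3.** *Solving $\mathcal S$ with error at most $1/3$ takes at least $S$ queries.*

**Proof.** Choose $\xi_2,\dots,\xi_n$ independently and uniformly. Choose the shares uniformly subject to their XOR. Fix a deterministic algorithm that makes fewer than $S$ queries.

For an expensive node $u$ and $j\le q$, form a modified table by zeroing share $j$ at $v_u$ and all data of later nodes. This table is independent of $(\xi_{u'})_{u'>u}$. Count the output as naming an address of the root. The run on the modified table then names some $v_{u'}$ with $u'>u$ with probability at most $S2^{-d_0}$.

If it names no such address, the run on the true table either reads from share $(u,j)$, or coincides with the modified run and fails. The algorithm cannot read from all $S$ shares. Since $S\le2^{9\lambda}$, a union bound shows that it succeeds with probability at most $S^22^{-d_0}\le1/4$. Averaging extends this to randomized algorithms. ∎

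### C.2. A Function Whose Stationary Points Reveal the Last Key

Write addresses as points of $\{\pm1\}^d$, where $d=d_0+D+1$. Node $u$ uses the *register* $e(u)$ determined by its level and by whether it is a left or a right child. The root has its own register.

The variable is $x=(x_e)_e$, with $x_e\in\mathbb R^d$, so it has $O(\lambda^2)$ coordinates. For a register $e$ of level $k$, put
$$\tau_e(v)=\|2^{-k}x_e-v\|^2,\qquad\tau_u=\tau_{e(u)}(v_u).$$
The sets $\{\tau_e(v)<1\}$ are disjoint for distinct addresses $v$.

Fix smooth nonincreasing functions $s,\beta,\chi:\mathbb R\to[0,1]$ such that:

- $s=1$ on $(-\infty,\frac18]$ and $s=0$ on $[\frac16,\infty)$;
- $\beta'\le-1$ on $[\frac18,\frac16]$ and $\beta=0$ on $[\frac14,\infty)$;
- $\chi=1$ on $(-\infty,\frac9{16}]$ and $\chi=0$ on $[\frac34,\infty)$.

Write $s_u=s(\tau_u)$, $\beta_u=\beta(\tau_u)$, $\phi_u=e^{-\tau_u/d}$ and $A_k=(2k+1)2^k$. For a leaf, set $g_u=\phi_u$. For a node $u$ of level $k\ge1$, with left child $u_0$ and right child $u_1$, set
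$$g_u=2^k\beta_{u_0}+(1-s_{u_0})\,g_{u_0}+s_{u_0}\big(A_{k-1}+g_{u_1}+2^ks_{u_1}\phi_u\big).\tag{8}$$
Since $A_k=2A_{k-1}+2^{k+1}$, induction gives $0\le g_u\le A_k$.

Let $\vartheta$ be smooth and convex, with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'=1$ on $[1,\infty)$. Define
$$f(x)=-g_n(x)+\sum_e\sum_{j=1}^d\vartheta\big(|x_{e,j}|-2^{\operatorname{level}(e)}\big).$$

**Lemma 4.** *If $\|\nabla f(x)\|<e^{-10}/d$, then $\tau_n\le1/8$. In particular, the signs of $x_{e(n)}$ reveal $\xi_n$.*

**Proof.** Regard $g_n$ as a function of independent variables $\tau_u$. The right side of (8) is nondecreasing in each of $\beta_{u_0}$, $g_{u_0}$, $g_{u_1}$, $s_{u_1}$ and $\phi_u$. It is also nondecreasing in $s_{u_0}$, because $g_{u_0}\le A_{k-1}$. Hence every chain-rule contribution to $\partial g_n/\partial\tau_u$ is nonpositive.

Suppose a coordinate of a level-$k$ register exceeds $2^{k+1}$ in absolute value. Moving it toward zero decreases every $\tau_u$ that depends on it, so $\|\nabla f\|\ge1$. We may therefore assume $\tau_u\le9d$ for all $u$.

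Define the *weight* of $u$ as $\partial g_n/\partial g_u$. By (8), the weights on each level are nonnegative and sum to one.

Suppose $\tau_n>1/8$. Walk down from the root, keeping a current node $u$ that has weight one and $\tau_u>1/8$:

- If $u$ is a leaf, stop with $u^*=u$.
- Otherwise, if $\tau_{u_0}>1/6$, move to $u_0$.
- If $1/8\le\tau_{u_0}\le1/6$, stop with $u^*=u_0$.
- If $\tau_{u_0}<1/8$ and $\tau_{u_1}>1/8$, move to $u_1$.
- In the remaining case $s_{u_0}=s_{u_1}=1$. Stop with $u^*=u$.

Let $k$ be the level of $u^*$. In every case $\tau_{u^*}\ge1/8$, and the term $\phi_{u^*}$ or $\beta_{u^*}$ gives
$$-\partial g_n/\partial\tau_{u^*}\ge2^ke^{-9}/d.$$
Any other node $u'$ that uses the same register has a parent of weight zero, so $\partial g_n/\partial\tau_{u'}=0$.

Move $x_{e(u^*)}$ toward $2^kv_{u^*}$ at unit speed. Then $\tau_{u^*}$ decreases at rate $2^{1-k}\sqrt{\tau_{u^*}}$, so $g_n$ increases at rate at least $e^{-10}/d$. The penalty on this register is convex and minimal at the target, so it does not increase. Thus $\|\nabla f\|\ge e^{-10}/d$. ∎

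We next express $f$ through one record per register. For arbitrary records $\omega=(\omega_e)_e$, define $f(x;\omega)$ by two substitutions in the formulas above:

- Replace $s_u$ by $\operatorname{flag}(\omega_{e(u)})\sum_\xi s(\tau_{e(u)}(u,\xi))$, and replace $\beta_u$ in the same way.
- In $\phi_u$, for $u>1$, replace $\xi_u$ by the pointer of $\omega_{e(u-1)}$.

The function $f(x;\omega)$ does not depend on the hidden table. The bounds $0\le g_u\le A_k$ still hold.

Call $\omega$ *correct at $x$* if, for every address $v=(u,\xi)$ with $\tau_{e(u)}(v)\le1/4$, the record $\omega_{e(u)}$ equals the table's record at $v$.

**Lemma 5.**

1. *If $\omega$ is correct at $x$, then $f(x;\omega)=f(x)$.*
2. *Flipping a bit of a level-$k$ record changes $f(x;\omega)$ by $O(\lambda2^k)$. For a pointer bit of a left register, the change is at most $1$.*
3. *For every $\omega$, $\|\nabla_xg_n\|=O(\lambda^2)$ and $\|\nabla_x^2f\|_{\rm op}=O(1)$.*

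**Proof.** For part 1, the values $s_u$ and $\beta_u$ agree by the definition of correctness. When (8) is fully expanded, each $\phi_u$ with $u>1$ carries the factor $s_{u-1}$. If this factor is nonzero, then $\omega_{e(u-1)}$ is the record at $v_{u-1}$, whose pointer is $\xi_u$.

For part 2, a flag or a right pointer at level $k$ enters only the formulas at level $k+1$, whose values lie in $[0,A_{k+1}]$. A left pointer enters only the leaves, whose values lie in $[0,1]$. Above the affected level, the change propagates through convex combinations and cannot grow.

For part 3, the functions $s_u,\beta_u,\phi_u$ at level $k$ have gradients of norm $O(2^{-k})$ and Hessians of norm $O(4^{-k})$. So $\nabla g_u$ is a convex combination of the children's gradients plus a term of norm $O(k)$. It follows that $\|\nabla g_u\|=O((k+1)^2)$. Likewise, $\nabla^2g_u$ is a convex combination of the children's Hessians plus a term of norm $O(k^22^{-k})$. These last terms have a bounded sum over $k$. ∎

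### C.3. The Two-Party Problem

Let $b=C_0\lambda$ for a large integer constant $C_0$, and set $q=\lfloor P/(4d_0b)\rfloor$. Encode each input bit of $\mathcal S$ as the inner product modulo $2$ of two $b$-bit strings, one held by each party. These strings are the parties' features.

Index the $O(\lambda^2)$ bits of $\omega$ by $j$. Let $e_j$ be the register of bit $j$, and let $k_j$ be its level. Call $j$ *expensive* if it is a pointer bit of the left register at level $k_*$.

For an address $v$ of a node that uses $e_j$, bit $j$ of the record at $v$ is the inner product of two strings $\alpha_{v,j}$ and $\alpha'_{v,j}$. Their length $b_j$ is $qb$ for expensive $j$, by concatenating the strings of the shares. It is $b$ for all other $j$.

By a volume argument, the unit ball of $\mathbb R^{b_j}$ contains points $c_j(\alpha)$, for $\alpha\in\{0,1\}^{b_j}$, at mutual distance at least $1/2$. Let $\psi$ be a smooth radial bump with a fixed profile, values in $[0,1]$, $\psi(0)=1$ and support of radius $1/5$. Define the decoder
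$$\Gamma_j(y,y')=\sum_{\alpha,\alpha'}\big(\langle\alpha,\alpha'\rangle\bmod2\big)\,\psi(y-c_j(\alpha))\,\psi(y'-c_j(\alpha')).$$
The summands have disjoint supports. Hence $\Gamma_j$ takes values in $[0,1]$, and its gradient and Hessian have operator norm $O(1)$.

Party 1 has parameter $x$ and embedding $(x,(y_j)_j)$, where
$$y_j=2^{k_j}\sum_v\chi(\tau_{e_j}(v))\,c_j(\alpha_{v,j}).$$
The sum runs over the addresses of nodes that use $e_j$. Party 2 has parameter $x'$ and the analogous embedding $(x',(y_j')_j)$. Together they use at most $O(\lambda^3)+2d_0qb\le P$ coordinates. We pad with zeros to reach $P$.

Let $\Psi(x,p)$ be the expectation of $f(x;\omega)$ when the bits of $\omega$ are independent with means $p_j$. For a large constant $C_1$, the public loss is
$$\ell=\Psi(x,p)+\tfrac12C_1\lambda^3\|x-x'\|^2,\qquad p_j=\Gamma_j(2^{-k_j}y_j,\,2^{-k_j}y_j').$$
Let $F(x,x')$ be the resulting objective, with initial point $(0,0)$. Both embeddings vanish there.

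**Lemma 6.** *There is a number $\Xi=\lambda^{O(1)}$, independent of $D$, such that:*

1. *The constants $L,\bar L,\Lambda,G$ are at most $\Xi$. Also $\|\nabla^2\ell\|_{\mathcal F}\le\Xi H$ and $F(0,0)-\inf F\le\Xi2^D$.*
2. *If $\|\nabla F(x,x')\|\le1/\Xi$, then $x$ reveals $\xi_n$.*

**Proof.** Write $\partial_j=\partial/\partial p_j$. Lemma 5 and the multilinearity of $\Psi$ in $p$ give
$$|\partial_j\Psi|=O(\lambda2^{k_j}),\quad|\partial_j\partial_{j'}\Psi|=O(\lambda2^{k_j}),\quad\|\nabla_x\partial_j\Psi\|=O(\lambda^2),\quad\|\nabla_x^2\Psi\|_{\rm op}=O(1).$$
For expensive $j$, we also have $|\partial_j\Psi|\le1$.

By the chain rule, $\nabla^2\ell$ is the sum of two matrices. The first comes from the penalty and the second derivatives of $\Psi$. It has rank $O(\lambda^2)$ and operator norm $\lambda^{O(1)}$. The second is block diagonal, with blocks $4^{-k_j}\,\partial_j\Psi\,\nabla^2\Gamma_j$.

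A block that is not expensive has size $2b$ and operator norm $O(\lambda)$. The expensive blocks have operator norm $O(4^{-k_*})$, so their total Frobenius norm is $O(4^{-k_*}\sqrt P)=O(H)$. This proves both Hessian bounds.

The Jacobian of each $y_j$ has rank at most one and norm $O(1)$, so $G=O(\lambda)$. As a function of $(x,x')$, each $p_j$ has gradient $O(2^{-k_j})$ and Hessian $O(4^{-k_j})$ in operator norm. Therefore $F$ is $\lambda^{O(1)}$-smooth. Finally, $F(0,0)\le0$ and $F\ge-A_D$. This proves part 1.

For part 2, the gradient of $\Psi(x,p(x,x'))$ with respect to $x'$ has norm $O(\lambda^3)$. For large $C_1$, the condition $\|\nabla F\|\le1$ therefore forces $\|x-x'\|<1/4$.

On this open set, whenever $\tau_e(v)\le1/4$ at $x$, both parties' cutoffs $\chi$ equal one at $v$. The decoders of register $e$ then return the true record. So the random $\omega$ in the definition of $\Psi$ is correct at $x$ almost surely, and on this set
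$$F(x,x')=f(x)+\tfrac12C_1\lambda^3\|x-x'\|^2.$$
It follows that $\nabla f(x)=\nabla_xF+\nabla_{x'}F$. Lemma 4 applies once $\Xi>\sqrt2\,e^{10}d$. ∎

### C.4. Completing the Proof

Set $\mu=4\epsilon\Xi^4$ and $D=\lfloor\log_2(1/(16\epsilon^2\Xi^6))\rfloor$. Then $D\le2\lambda$. Also $2^{k_*}\le2P^{1/4}/\sqrt H\le2\epsilon^{-7/4}$, so $D-k_*\to\infty$ as $\epsilon\to0$.

Rescale the problem by
$$\tilde z(\Theta)=\frac\mu\Xi\,z(\Theta/\mu),\qquad\tilde\ell(z)=\frac{\mu^2}{\Xi^3}\,\ell(\Xi z/\mu).$$
The new objective is $\tilde F(\Theta)=\mu^2\Xi^{-3}F(\Theta/\mu)$. By Lemma 6, it satisfies the assumptions with the constants in Theorem 4.5. Moreover, $\|\nabla\tilde F(\Theta)\|\le4\epsilon$ implies $\|\nabla F(\Theta/\mu)\|\le1/\Xi$.

Suppose a protocol achieves $\mathbb E\|\nabla\tilde F\|^2\le\epsilon^2$ with at most $\mathcal B$ expected bits on every instance. The server has no private input, so the two parties can simulate it. Stop the protocol after $16\mathcal B$ bits, and let party 1 announce the key given by the signs of its root register. By Markov's inequality, applied to the cost and to the squared gradient, this finds $\xi_n$ with error at most $1/8$. It uses at most $16\mathcal B+d_0$ bits.

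We now apply Theorem 1.2 of Chattopadhyay et al. (2019) to the inner product $\mathrm{IP}_b$ on $b$ bits, whose discrepancy is at most $2^{-b/2}$. The theorem gives a constant $c$ such that, for every search problem $\mathcal S$ on $n'$ bits and every $b\ge c\log n'$,
$$R^{\rm cc}_{1/8}(\mathcal S\circ\mathrm{IP}_b^{n'})=\Omega\Big(b\,\big(R^{\rm dt}_{1/8+2^{-b/16}}(\mathcal S)-O(1)\big)\Big).$$
Here $R^{\rm cc}$ and $R^{\rm dt}$ are public-coin communication complexity and randomized query complexity, with the indicated errors.

Our table has $2^{O(\lambda)}$ bits, with an implied constant that does not depend on $C_0$. So a large $C_0$ meets the condition on $b$. By Lemma 3,
$$16\mathcal B+d_0=\Omega\big(bq\,2^{D-k_*}\big)=\Omega\Big(\frac P\lambda\cdot\frac1{\epsilon^2\Xi^6}\cdot\frac{\sqrt H}{P^{1/4}}\Big).$$
Since $\Xi=\lambda^{O(1)}$ and $d_0=O(\lambda)$, Theorem 4.5 follows. ∎
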